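# A short proof of the Dennis–Moré characterization of primal superlinear convergence for semismooth SQP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Izmailov, Pogosyan and Solodov studied convergent sequences of quasi-Newton sequential quadratic programming (SQP) for equality-constrained problems with semismooth derivatives. They showed that a projected Dennis–Moré condition is necessary for a superlinear primal rate, and sufficient under a second-order condition along the iterates. We give a shorter proof, in which both implications come from one expansion and sufficiency reduces to inspecting the accumulation points of a bounded sequence. The same proof allows the second-order condition to be weakened to a nondegeneracy condition, and convergence of the multipliers to boundedness with vanishing increments. We also derive the corresponding result for lifted mathematical programs with complementarity constraints (MPCC). There, sufficiency uses upper-level strict complementarity, second-order sufficiency and continuity of the second derivatives at the solution. An example shows that this continuity cannot be omitted.

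**Keywords:** sequential quadratic programming; semismoothness; Dennis–Moré condition; primal superlinear convergence; complementarity constraints

**AMS Subject Classification:** 90C30; 90C33; 90C55; 65K05

## 1. Introduction

This paper concerns the rate of convergence of SQP for the problem

$$\min f(x)\quad\text{s.t.}\quad h(x)=0, \tag{1}$$

in which $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^l$ have locally Lipschitz first derivatives. Let $L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$. With $s^k=x^{k+1}-x^k$, an SQP step with matrix $H_k$ satisfies

$$H_ks^k+h'(x^k)^{\mathrm T}(\lambda^{k+1}-\lambda^k)=-\nabla_xL(x^k,\lambda^k),\qquad h(x^k)+h'(x^k)s^k=0. \tag{2}$$

Fix a stationary point $\bar x$, so that $h(\bar x)=0$ and $\nabla_xL(\bar x,\bar\lambda)=0$ for some $\bar\lambda$. Put $A=h'(\bar x)$, let $P$ be the orthogonal projector onto $\ker A$, and let $\mathcal W_k$ be the Clarke generalized Jacobian of $\nabla_xL(\cdot,\lambda^k)$ at $x^k$.

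The main theorem of Izmailov, Pogosyan and Solodov [7, Theorem 2.3] assumes that $f'$ and $h'$ are semismooth at $\bar x$, that (2) holds with symmetric $H_k$, and that $(x^k,\lambda^k)\to(\bar x,\bar\lambda)$. It states that superlinear convergence of $\{x^k\}$ implies

$$\max_{W\in\mathcal W_k}\|P(H_k-W)s^k\|=o(\|s^k\|), \tag{3}$$

and that the converse holds provided

$$\liminf_{k\to\infty}\ \max_{W\in\mathcal W_k}\langle W\xi,\xi\rangle>0\qquad\forall\,\xi\in\ker A\setminus\{0\}. \tag{4}$$

No constraint qualification is imposed.

Characterizations of this kind originate with Dennis and Moré [2]. The version for smooth equality-constrained problems is due to Boggs, Tolle and Wang [1], and a short derivation in that classical setting was given by Stoer and Tapia [11]. Fernández, Izmailov and Solodov [5] dispensed with constraint qualifications by means of a primal error bound, an approach continued in [9,13]. These works all require second derivatives. Semismooth SQP with inequality constraints is treated in [6]. Dennis–Moré theorems for nonsmooth equations, such as those in [3], address the primal–dual rate when applied to the Lagrange system.

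In [7], necessity is deduced from a separate proposition on perturbed iterations. For sufficiency, the iteration is expanded a second time, and the error is split using Hoffman's bound. Its tangential part is then estimated through a quadratic form, which requires turning the pointwise condition (4) into a uniform bound.

Our proof makes one expansion and measures all remainders against the sum of two consecutive errors. Necessity can be read off from this expansion. For sufficiency, we divide the new error by that sum and observe that every accumulation point of the quotients is zero. Condition (4) is thus applied to one fixed vector. The perturbed framework, Hoffman's bound, the splitting, the quadratic estimate and the uniform bound all disappear, and no primal error bound replaces them.

Two ingredients are taken from [7]. Proposition 1 below is essentially estimate (26) there, for which we supply a proof, and an unprojected form of our relation (9) occurs in the sufficiency argument there. Normalizing and passing to a limit is a standard device, familiar from proofs of error bounds. Our contribution is to apply it directly to the iterates, so that the remaining steps become unnecessary.

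We close this section with notation. Set $e^k=x^k-\bar x$. The relation $a_k=o(b_k)$ means that, for each $\varepsilon>0$, $\|a_k\|\le\varepsilon b_k$ for all large $k$. Superlinear convergence means $e^{k+1}=o(\|e^k\|)$. Values of $h'$ are measured in the Frobenius norm, and $\pi_S$ denotes the orthogonal projector onto a subspace $S$.

For a locally Lipschitz mapping $\Phi$ between Euclidean spaces, the generalized Jacobian $\partial\Phi(u)$ is the convex hull of all limits of $\Phi'(u^j)$, where $u^j\to u$ through points of differentiability. Such a mapping is *semismooth* at $\bar u$ if it is directionally differentiable there and, for each $\varepsilon>0$ and all $u$ close enough to $\bar u$,

$$\|\Phi(u)-\Phi(\bar u)-\Lambda(u-\bar u)\|\le\varepsilon\|u-\bar u\|\qquad\forall\,\Lambda\in\partial\Phi(u). \tag{5}$$

We use only two facts from nonsmooth analysis. First, $\Phi$ is differentiable almost everywhere (Rademacher's theorem). Second, $\partial\Phi(u)$ is unchanged if the points $u^j$ are required to avoid a given set of measure zero [4,12].

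## 2. Semismooth SQP

We first express semismoothness in terms of the Lagrangian, and then prove the characterization.

### 2.1 *Semismoothness along the iterates*

**Proposition 1.** *Let $f'$ and $h'$ be semismooth at $\bar x$, let $x^k\to\bar x$, and let $\{\lambda^k\}$ be bounded. Then there is $C$ such that $\|W\|\le C$ for all $W\in\mathcal W_k$ and all large $k$. Moreover, uniformly in $W\in\mathcal W_k$,*

$$\nabla_xL(x^k,\lambda^k)=\nabla_xL(\bar x,\lambda^k)+We^k+o(\|e^k\|). \tag{6}$$

*Proof.* Near $\bar x$, the mappings $\nabla_xL(\cdot,\lambda^k)$ have a common Lipschitz constant $C$, which bounds their generalized Jacobians.

Given $\varepsilon>0$, take an open ball $U$ around $\bar x$ on which (5) holds for both $f'$ and $h'$. At almost every $x\in U$ both are differentiable. For such $x$ and any $\lambda$, the triangle inequality gives

$$\|\nabla_xL(x,\lambda)-\nabla_xL(\bar x,\lambda)-W(x-\bar x)\|\le\varepsilon(1+\|\lambda\|)\|x-\bar x\|$$

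with $W=\nabla^2_{xx}L(x,\lambda)$. This inequality is preserved by limits in $(x,W)$ and by convex combinations in $W$. Since null sets may be ignored, it holds for every $x\in U$ and every $W$ in the generalized Jacobian of $\nabla_xL(\cdot,\lambda)$ at $x$. Now take $(x,\lambda)=(x^k,\lambda^k)$. ∎

### 2.2 *Primal superlinear convergence*

The following statement contains [7, Theorem 2.3]. Indeed, for $\Delta_k=\mathcal W_k$, condition (7) is (3). Also, (4) implies (8), because $\langle W\xi,\xi\rangle=\langle PW\xi,\xi\rangle\le\|PW\xi\|\|\xi\|$ for $\xi\in\ker A$.

**Theorem 2.1.** *Let $\bar x$ be a stationary point of (1) at which $f'$ and $h'$ are semismooth. Let $\{(x^k,\lambda^k)\}$ satisfy (2) with arbitrary $n\times n$ matrices $H_k$. Suppose that $x^k\to\bar x$, that $\{\lambda^k\}$ is bounded, and that $\lambda^{k+1}-\lambda^k\to0$. Choose any nonempty sets $\Delta_k\subset\mathcal W_k$.*

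*If $\{x^k\}$ converges superlinearly, then*

$$\sup_{W\in\Delta_k}\|P(H_k-W)s^k\|=o(\|s^k\|). \tag{7}$$

*Conversely, (7) implies superlinear convergence of $\{x^k\}$ provided*

$$\liminf_{k\to\infty}\ \sup_{W\in\Delta_k}\|PW\xi\|>0\qquad\forall\,\xi\in\ker A\setminus\{0\}. \tag{8}$$

*Proof.* Put $t_k=\|e^k\|+\|e^{k+1}\|$, and note that $e^{k+1}=e^k+s^k$ and $\|s^k\|\le t_k$. All estimates below are uniform in $W\in\Delta_k$.

Since $PA^{\mathrm T}=0$, we have $Ph'(x^k)^{\mathrm T}=O(\|e^k\|)$ and, by stationarity, $P\nabla_xL(\bar x,\lambda)=0$ for every $\lambda$. Applying $P$ to the first equation in (2), and using $\lambda^{k+1}-\lambda^k\to0$ and (6), we get $PH_ks^k=-PWe^k+o(t_k)$. Subtracting $PWs^k$ yields

$$P(H_k-W)s^k=-PWe^{k+1}+o(t_k). \tag{9}$$

Since $h(x^k)=Ae^k+o(t_k)$ and $h'(x^k)s^k=As^k+o(t_k)$, the second equation in (2) yields

$$Ae^{k+1}=o(t_k). \tag{10}$$

Suppose the convergence is superlinear. Then the right-hand side of (9) is $o(t_k)$, because $\|W\|\le C$. Also, $t_k\le3\|s^k\|$ as soon as $\|e^{k+1}\|\le\|e^k\|/2$. This proves (7).

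Now suppose that (7) and (8) hold. The vectors $v^k=e^{k+1}/t_k$ (with $v^k=0$ if $t_k=0$) lie in the unit ball. Let $\xi$ be the limit of any convergent subsequence. By (10), $A\xi=0$. By (7) and (9), along this subsequence

$$\sup_{W\in\Delta_k}\|PW\xi\|\le\sup_{W\in\Delta_k}\|PWv^k\|+C\|v^k-\xi\|\to0.$$

So $\xi=0$ by (8), and hence $v^k\to0$. As $(1-\|v^k\|)\|e^{k+1}\|=\|v^k\|\|e^k\|$, the convergence is superlinear. ∎

*Remark 1.* For twice continuously differentiable data and $\lambda^k\to\bar\lambda$, condition (8) says that $P\nabla^2_{xx}L(\bar x,\bar\lambda)$ is injective on $\ker A$. This is noncriticality of $\bar\lambda$, whose role in the smooth theory is known from [5].

For quadratic $f$ with Hessian $W$ and affine $h$, the condition cannot be weakened. If it fails, there are $\xi\ne0$ and $\eta$ with $A\xi=0$ and $W\xi+A^{\mathrm T}\eta=0$. The sequence $(\bar x,\bar\lambda)+2^{-k}(\xi,\eta)$ then satisfies (2) and (7) with $H_k=W$, but its primal rate is linear.

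*Remark 2.* In the smooth case, another short argument is available once one has established the error bound

$$\|x-\bar x\|=O\big(\|P\nabla_xL(x,\lambda)\|+\|h(x)\|\big)$$

on a neighbourhood of $(\bar x,\bar\lambda)$; see [5] and [13, Section 4.1]. The hypotheses of [7, Theorem 2.3] do not imply this bound. Take $f(x)=\frac12(\max\{0,x\})^2$ and $h\equiv0$ on $\mathbb R$, with $x^k=1/k!$, $\lambda^k=0$ and $H_k=(k+1)/k$ for $k\ge1$. Then $\mathcal W_k=\{1\}$ and (2)–(4) hold with $\bar x=0$, yet every $x<0$ is stationary.

## 3. Semismooth SQP for lifted MPCC

This section derives the application given in [7, Theorem 3.2], making explicit a continuity assumption needed in its sufficiency part.

### 3.1 *Preliminaries*

Let $f:\mathbb R^n\to\mathbb R$ and $G,H:\mathbb R^n\to\mathbb R^m$ be twice differentiable, with locally bounded second derivatives. The MPCC is to minimize $f(x)$ subject to $G(x)\ge0$, $H(x)\ge0$ and $\langle G(x),H(x)\rangle=0$. Its lifted form [8], a variant of Stein's construction [10], is

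$$\min f(x)\quad\text{s.t.}\quad(\min\{0,y\})^2-G(x)=0,\quad(\max\{0,y\})^2-H(x)=0, \tag{11}$$

with componentwise operations.

A feasible point $\bar x$ of the MPCC has a unique feasible lift $(\bar x,\bar y)$. Let $I_G$ and $I_H$ index the zero components of $G(\bar x)$ and $H(\bar x)$, and put $I_0=I_G\cap I_H$. Then $\bar y_i<0$ exactly when $i\notin I_G$, and $\bar y_i>0$ exactly when $i\notin I_H$. Define

$$\mathcal L(x,\mu)=f(x)-\langle\mu_G,G(x)\rangle-\langle\mu_H,H(x)\rangle,\qquad K=\{\xi\mid G'_{I_G}(\bar x)\xi=0,\ H'_{I_H}(\bar x)\xi=0\}.$$

The point $\bar x$ is *strongly stationary* with multiplier $\bar\mu$ if $\nabla_x\mathcal L(\bar x,\bar\mu)=0$, the vector $\bar\mu_G$ vanishes outside $I_G$, the vector $\bar\mu_H$ vanishes outside $I_H$, and

$$\beta_i:=\min\{(\bar\mu_G)_i,(\bar\mu_H)_i\}\ge0\qquad\forall\,i\in I_0.$$

Upper-level strict complementarity and second-order sufficiency are, respectively, the conditions

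$$\beta_i>0\quad\forall\,i\in I_0,\qquad\langle\nabla^2_{xx}\mathcal L(\bar x,\bar\mu)\xi,\xi\rangle>0\quad\forall\,\xi\in K\setminus\{0\}. \tag{12}$$

Given an iterate $(z^k,\lambda^k)$ with $z^k=(x^k,y^k)$, let $b_i^k$ equal $(\lambda^k_G)_i$ if $y_i^k<0$, $(\lambda^k_H)_i$ if $y_i^k>0$, and either value if $y_i^k=0$. Put $Q_k=\nabla^2_{xx}\mathcal L(x^k,\lambda^k)$, $a_i^k=\max\{b_i^k,\rho_k\}$, and

$$W_k=\begin{pmatrix}Q_k&0\\0&2\operatorname{diag}(b^k)\end{pmatrix},\qquad\mathcal H_k=\begin{pmatrix}H_k&0\\0&2\operatorname{diag}(a^k)\end{pmatrix}.$$

The method of [7] is iteration (2) for problem (11) with the matrices $\mathcal H_k$. There, $\rho_k\ge0$ is a function of the residual of the Lagrange system and tends to zero with that residual.

### 3.2 *Rate of convergence*

**Theorem 3.1.** *Let $\bar x$ be strongly stationary with multiplier $\bar\mu$, and let $f'$, $G'$ and $H'$ be semismooth at $\bar x$. Suppose that a sequence $\{(z^k,\lambda^k)\}$ of the above method converges to $((\bar x,\bar y),\bar\mu)$, and that $\rho_k\to0$.*

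*If $\{z^k\}$ converges superlinearly, then*

$$\pi_K\big((H_k-Q_k)(x^{k+1}-x^k)\big)=o(\|z^{k+1}-z^k\|). \tag{13}$$

*Conversely, if (12) and (13) hold and the second derivatives of $f$, $G$ and $H$ are continuous at $\bar x$, then $\{z^k\}$ converges superlinearly.*

*Proof.* We apply Theorem 2.1 to (11) with $\Delta_k=\{W_k\}$. The primal gradient of the Lagrangian of (11) consists of $\nabla_x\mathcal L(x,\lambda)$ and the components

$$2(\lambda_G)_i\min\{0,y_i\}+2(\lambda_H)_i\max\{0,y_i\}.$$

It vanishes at $(\bar x,\bar y,\bar\mu)$. Letting $y\to y^k$ with nonzero components of suitable signs shows that $W_k$ belongs to its generalized Jacobian with respect to $z$ at $(z^k,\lambda^k)$. The derivatives of the data of (11) consist of blocks depending only on $x$, which are semismooth by assumption, and piecewise linear blocks depending only on $y$. They are therefore semismooth at $(\bar x,\bar y)$.

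We have $b_i^k\to0$ for $i\notin I_0$, and $\liminf_k b_i^k\ge\beta_i\ge0$ for $i\in I_0$. Hence $a_i^k-b_i^k=\max\{0,\rho_k-b_i^k\}\to0$ for all $i$, and so

$$(\mathcal H_k-W_k)(z^{k+1}-z^k)=\big((H_k-Q_k)(x^{k+1}-x^k),\,0\big)+o(\|z^{k+1}-z^k\|). \tag{14}$$

The null space $N$ of the constraint Jacobian of (11) at $(\bar x,\bar y)$ is given by

$$G_i'(\bar x)\xi=2\min\{0,\bar y_i\}\eta_i,\qquad H_i'(\bar x)\xi=2\max\{0,\bar y_i\}\eta_i,\qquad i=1,\dots,m.$$

These equations require $\xi\in K$, determine $\eta_i$ linearly from $\xi$ for $i\notin I_0$, and leave $\eta_{I_0}$ free. Thus the linear maps $r\mapsto\pi_N(r,0)$ and $r\mapsto\pi_Kr$ have the same kernel $K^\perp$. Each of $\|\pi_N(r,0)\|$ and $\|\pi_Kr\|$ is therefore bounded by a constant multiple of the other. By (14), condition (13) is equivalent to (7) for problem (11), which proves necessity.

For sufficiency it remains to check (8). If $\zeta=(\xi,\eta)\in N\setminus\{0\}$, then $\xi\ne0$ or $\eta_{I_0}\ne0$. Continuity of the second derivatives and (12) give

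$$\liminf_{k\to\infty}\langle W_k\zeta,\zeta\rangle\ge\langle\nabla^2_{xx}\mathcal L(\bar x,\bar\mu)\xi,\xi\rangle+2\sum_{i\in I_0}\beta_i\eta_i^2>0,$$

and (8) follows. ∎

Continuity of the second derivatives is assumed in [7, Theorem 3.1] and in the discussion leading to [7, Theorem 3.2], but it is not listed in the latter statement. The next example shows that the sufficiency assertion is false without it. This does not affect [7, Theorem 2.3].

*Example 3.2.* For $k\ge0$, let $r_k=2^{-k}$, and let $u^k\in\mathbb R^2$ be $(1,0)$ for even $k$ and $(0,1)$ for odd $k$. Choose smooth functions $\varphi$ and $\chi$ supported in $[-1/4,1/4]$, with $\varphi(t)=t^2/2$ and $\chi(t)=1$ near zero. For $w\in\mathbb R^2$ define

$$\psi(w)=\sum_{k\ge0}r_k^4\,\varphi\!\left(\frac{\langle w,u^{k+1}\rangle}{r_k^2}\right)\chi\!\left(\frac{\langle w,u^k\rangle}{r_k}-1\right),\qquad g(w)=\tfrac12\|w\|^2-\psi(w).$$

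On the support of the $k$th term, the coordinates $p=\langle w,u^k\rangle$ and $q=\langle w,u^{k+1}\rangle$ satisfy $|p-r_k|\le r_k/4$ and $|q|\le r_k^2/4$. The supports are disjoint, and $\psi$ is smooth away from the origin. On the $k$th support,

$$\psi=O(r_k^4),\quad\psi'=O(r_k^2),\quad\psi_{pp}=O(r_k^2),\quad\psi_{pq}=O(r_k),\quad\psi_{qq}=O(1).$$

Hence $\psi''$ is bounded, and both $\psi'(w)$ and $\psi''(w)w$ are $O(\|w\|^2)$. It follows that $g$ is twice differentiable with bounded second derivative, that $g'(0)=0$ and $g''(0)=I$, and that $g'$ is semismooth at $0$.

At $w^k=r_ku^k$ we have $g'(w^k)=w^k$ and $g''(w^k)=u^k(u^k)^{\mathrm T}$, so

$$g''(w^k)(w^{k+1}-w^k)=-g'(w^k).$$

Now take $x=(w,x_3,x_4)$, $f(x)=g(w)+x_3+x_4$, $G(x)=x_3$ and $H(x)=x_4$. The origin is strongly stationary with $\bar\mu=(1,1)$, and (12) holds. The points $x^k=(w^k,0,0)$, $y^k=0$, $\lambda^k=\bar\mu$ satisfy the iteration with $H_k=Q_k$, so the left-hand side of (13) vanishes. Nevertheless, $\|z^{k+1}\|=\|z^k\|/2$ for all $k$.
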